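# The Mixing-Time Exponent for Matrix-Free Least Squares Approximation from Spectrally Accurate Sample Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** -- We consider least squares approximation of a function from a stationary stream of dependent sample sets with mixing time $\tau$. Each set is available for $s$ matrix-vector products. Its covariance matrix is assumed to lie within a fixed factor $1\pm\delta$, $0<\delta<1$, of the true one, whose condition number is at most $\kappa$. Put $\gamma=\frac2\pi\arcsin\delta$ and suppose that $s^2\tau^{2-\gamma}$ is at most a small multiple of $\kappa$. We show that, up to logarithmic factors, $s^{-1}\sqrt\kappa\,\tau^{(\arcsin\delta)/\pi}$ sample sets suffice to remove each digit of the initial error. In high dimension, every randomized method based on such products needs this many. Thus the usual factor $\tau$ for dependent data is replaced by a sharp power smaller than $1/2$. The method stores $O(\ln^2\kappa)$ vectors and converges in probability to the best approximation.

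## 1. Introduction

We study the approximation of an unknown function by a linear combination of basis functions, when the function is seen only through samples of a random process. Jiang and Wilford [1] met this problem in the predistortion of power amplifiers. There the supply of samples is unlimited, their distribution cannot be chosen, and only one set of samples is held at a time. They proposed taking one conjugate gradient (CG) step with each set, in the inner product of that set, without ever forming a covariance matrix.

Two questions were left unsettled. The first concerns the limit. The convergence to the best approximation asserted in [1] cannot hold in general for a fixed sample size. With the single basis function $1$, for example, each iterate equals the latest sample mean, up to the threshold of the algorithm. The second concerns speed. The reason to use CG is that it needs about $\sqrt\kappa$ steps for condition number $\kappa$, but the analysis in [1] uses only the rate of steepest descent. How much of the speed of CG can survive when the inner product keeps changing, and changes in a correlated way?

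For independent samples, acceleration survives [2,3]. For dependent samples with mixing time $\tau$, one can discard all but one set in every $\tau$, which leads to about $\tau\sqrt\kappa$ sets. Beznosikov et al. [4] give accelerated methods whose cost is linear in $\tau$, and show that this scaling is optimal for their class of noise. Bresler et al. [5] prove lower bounds linear in $\tau$ for Markovian regression, and obtain an improvement for Gaussian autoregressive data by replaying stored samples.

Deterministic perturbations have also been studied. A variable preconditioner can slow CG down to steepest descent [6]. Vasin and Gasnikov [7] prove a lower bound with condition number exponent $\pi/(2\pi-2\arcsin\delta)$ for gradients with relative error $\delta$. Their perturbation is a permanent bias, so it does not describe sampling errors, which average to zero.

We work under a quantitative form of the premise of [1]: each sampled quadratic form is within a factor $1\pm\delta$ of the true one. The relevant quantity turns out to be

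$$\Lambda=\frac{\sqrt\kappa}{s}\,\tau^{\gamma/2},\qquad \gamma=\frac2\pi\arcsin\delta, \tag{1.1}$$

where $s$ is the number of products allowed with each set.

This paper has two results, both for $s^2\tau^{2-\gamma}$ at most a small multiple of $\kappa$. First, we give a method that converges to the best approximation and forgets its initial error on the time scale $\Lambda$, up to logarithms. Secondly, we show that no matrix-free method has a shorter time scale on all high-dimensional problems. For $\delta=1/2$ and $s=1$, the cost falls from $\tau\sqrt\kappa$ to $\tau^{1/6}\sqrt\kappa$, and the exponent $1/6$ cannot be lowered. At the upper end of the range of $\tau$, formula (1.1) gives the exponent of [7].

Section 2 presents the method and Section 3 its convergence. Section 4 gives the lower bound. Section 5 discusses implementation and Section 6 concludes. The proofs are in the Appendix.

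## 2. The method

Let $g$ and the linearly independent functions $\phi_0,\dots,\phi_{M-1}$ be complex valued and square integrable for a probability density $\rho$. Put $\langle u,v\rangle=\int\rho\,u^*v$, and identify a linear combination of the $\phi_i$ with its coefficient vector. Let $A_{ij}=\langle\phi_i,\phi_j\rangle$ and $b_i=\langle\phi_i,g\rangle$. We write $|u|_P^2=u^*Pu$, so that $|u|_A$ is the $L^2(\rho)$ norm.

**Problem 1**

Find the best approximation $\bar u=A^{-1}b$ of $g$.

Sample set $k$ consists of $N$ points. Averaging over them defines $\langle\cdot,\cdot\rangle_k$, and hence $A_k$ and $b_k$. A *product* is the evaluation of $A_kv$ or $A_kv-b_k$ for one vector $v$. As in [1], it takes $O(MN)$ operations and needs no stored matrix.

A *matrix-free method* receives the sets in order, makes at most $s$ products with each, and cannot return to an earlier set. Apart from $M,\delta,\kappa,\tau$, the products are its only information about the problem. It may be randomized, and its memory and other computations are unrestricted.

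Our method has three nested loops and uses at most $K$ sets. Throughout, $c$ and $C$ denote positive constants depending only on $\delta$, and $\kappa\ge3$. Put

$$\sigma=s^{-2}\tau^{\gamma-2},\qquad B=A+\sigma I,\qquad B_k=A_k+\sigma I.$$

The inner loop approximately inverts $B$. Let

$$h=\frac{c_1}{\ln\kappa},\qquad \delta_2=\delta+2h,\qquad \tilde\gamma=\frac2\pi\arcsin\delta_2+5h.$$

Here $c_1=c_1(\delta)$ is so small that $h\le1/10$, $\delta_2+2\sqrt h\le(1+\delta)/2$ and $\tilde\gamma\le(1+\gamma)/2$. With the Chebyshev polynomial $T_{s+1}$, define

$$\nu=\frac{16}{h(s+1)^2},\qquad R(x)=\frac{1-T_{s+1}(1-x/2)}{T_{s+1}(1+\nu/2)-1},\qquad q(x)=\frac{1+R(x)}{x+\nu}. \tag{2.1}$$

Since $R(-\nu)=-1$, the function $q$ is a polynomial of degree $s$.

Let $t_{-1}=0$ and $t_i=(h/\tau)(1+h)^i$ for $0\le i\le J$, where $J$ is the first index with $t_J\ge h^{-1/(1-\tilde\gamma)}$. Set

$$w_i=\frac{\sin\pi\tilde\gamma}{\pi}\int_{t_{i-1}}^{t_i}t^{\tilde\gamma-1}dt,\qquad \beta_i=\frac1{1+1/\tau+t_i},\qquad \pi_i=\frac{w_i\beta_i}{\sum_jw_j\beta_j}. \tag{2.2}$$

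**Algorithm PRE**$(r)$

Start with $x=0$ and $m_0=\dots=m_J=0$. For each of $n_0$ consecutive sets $j$:

1. $p\leftarrow x-\sum_i\pi_i\beta_im_i$.
2. $x\leftarrow q(B_j)(r+\nu p)$.
3. $m_i\leftarrow\beta_im_i+p-x$ for all $i$.

Return $1-\delta_2^2$ times the average of the $n_0$ computed values of $x$.

The vectors $m_i$ together imitate a fractional integral [8]. Kernels of this kind, and their rational approximations, were used to accelerate stochastic gradient descent by Yarotsky [9].

The middle loop removes the bias that dependence creates in PRE. A *pause* lets $\tau\lceil2\log_2K\rceil$ sets pass unused. Let $\eta_1=(1-\delta)/64$.

**Algorithm PROX**$(y)$

Start with $x=y$. Repeat $n_1$ times:

1. With the next set $k$, compute $r=A_kx-b_k+\sigma(x-y)$, and pause.
2. Set $x\leftarrow x-\eta_1\,\mathrm{PRE}(r)$, and pause.

Return $x$.

The outer loop is Nesterov's iteration, with

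$$\mu=\frac1{2\kappa},\qquad\eta=\frac1{200\sigma},\qquad a=\eta\sqrt{\mu\sigma}. \tag{2.3}$$

**Algorithm MAIN**

Start with $u=v=0$. For $t=0,\dots,2n-1$:

1. $y\leftarrow(u+av)/(1+a)$ and $x^t\leftarrow\mathrm{PROX}(y)$.
2. With the next set $k$, compute $G^t=A_kx^t-b_k$, and pause.
3. $u\leftarrow y-\eta G^t$ and $v\leftarrow(1-a)v+ay-(a/\mu)G^t$.

Return $\hat u=\frac1n\sum_{t=n}^{2n-1}x^t$.

The counts $n_0$ and $n_1$ are given by Lemmas 1 and 2 below. The number $n$ is the largest for which at most $K$ sets pass, pauses included.

## 3. The convergence analysis

**Assumptions**

The number $\delta\in(0,1)$ is fixed, and $s,\tau$ are positive integers.

1) The sequence $(A_k,b_k)$ is strictly stationary with mean $(A,b)$. Moreover $\kappa^{-1}I\preceq A\preceq I$, and
$$\xi^2=\mathbf E|A_k\bar u-b_k|^2_{A^{-1}}<\infty.$$

2) Almost surely,
$$(1-\delta)A\preceq A_k\preceq(1+\delta)A. \tag{3.1}$$

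3) For every $t\ge1$, the joint law of $(A_k,b_k)_{k\le0}$ and $(A_k,b_k)_{k\ge t}$ is within $2^{-\lfloor t/\tau\rfloor}$, in total variation, of the product of their laws.

The last assumption holds, for example, when the sets are generated by a stationary Markov chain with mixing time $\tau$. Note that $\xi=0$ when $g$ lies in the span of the basis.

The first lemma is deterministic. It says that useful work can be done in about one mixing time, however the sets are correlated.

**Lemma 1.** Suppose $\kappa^{-1}I\preceq A\preceq I$ and $s^2\tau^{2-\gamma}\le\kappa$. There is $n_0\le C\tau\ln^3\kappa$, depending only on the parameters, with the following property. For any matrices satisfying (3.1), $\mathrm{PRE}(r)=Zr$, where $Z$ depends only on the matrices used and

$$\|I-B^{1/2}ZB^{1/2}\|\le\frac{1+\delta}2. \tag{3.2}$$

**Proof.** See Appendix.

The individual iterates of PRE need not converge. Their average nevertheless inherits almost the same constant $\delta$ as the data. The proof combines a small gain argument [10] with a splitting into mean and fluctuation. The conclusion resembles the stability of ellipticity bounds under homogenization [11].

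Call the sets used by one call of PRE a *block*, and likewise the single set used for one residual. The pauses make the blocks almost independent. For a vector $y$, put

$$\bar x=B^{-1}(b+\sigma y),\qquad\Gamma=|\bar x-\bar u|_A.$$

**Lemma 2.** Suppose Assumptions 1 and 2 hold, $s^2\tau^{2-\gamma}\le\kappa$, and the blocks are replaced by independent blocks with the same laws. There is $n_1\le C\ln\kappa$ such that, for every $y$, the vector $x=\mathrm{PROX}(y)$ satisfies

$$|\mathbf Ex-\bar x|_A\le\frac{\Gamma}{8\sqrt\kappa},\qquad\mathbf E|x-\bar x|_A^2\le2\Gamma^2+\xi^2. \tag{3.3}$$

**Proof.** See Appendix.

Thus PROX is inaccurate but nearly unbiased, and this is enough for acceleration. The remaining argument uses the strong growth analysis of [12], in the $A^{-1}$ geometry of [2]. Nearly unbiased proximal points were used for acceleration in [13].

**Theorem 1.** Suppose Assumptions 1–3 hold and $s^2\tau^{2-\gamma}\le\kappa$. Put $\mathcal L=\ln^4(\kappa K)$, and let $K\ge C\Lambda\mathcal L$. For every $\lambda>0$, with probability at least $1-1/\lambda-1/K$, Algorithm MAIN satisfies

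$$|\hat u-\bar u|_A^2\le C\lambda\left[\exp\Big(-\frac{cK}{\Lambda\mathcal L}\Big)|\bar u|_A^2+\frac{\mathcal L\,\tau\,\xi^2}{K}\right]. \tag{3.4}$$

In particular, $\hat u\to\bar u$ in probability as $K\to\infty$.

**Proof.** See Appendix.

The second term in (3.4) is the statistical error. Its factor $\tau$ is unavoidable, because $K$ sets may contain only about $K/\tau$ independent observations (compare [5]). The improvement is in the first term, which is the only term when $g$ lies in the span of the basis.

## 4. The lower bound

As in the classical argument [14], we build a chain of coordinates along which information travels slowly. Our chain has long-range couplings, which make it well conditioned. Each sample set cuts these couplings just ahead of the information gathered so far. The cut must change the energy by at most a factor $1\pm\delta$. We obtain this from the Helson–Szegő argument for the angle between past and future [15].

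Let $\ell=s\tau$, and divide $\{0,\dots,\ell-1\}$ into $\tau$ *windows* of $s$ consecutive indices.

**Lemma 3.** There are positive definite $\ell\times\ell$ matrices $W,W_0,\dots,W_{\tau-1}$ with the following properties.

1) $(1-\delta)W\preceq W_j\preceq(1+\delta)W$ and $W\preceq3\tau^\gamma I$.

2) $W_j$ is block diagonal for the partition into the indices before window $j$, the single indices of that window, and the indices after it.

3) Let $\mathbf W$ be a direct sum of finitely many copies of $W$, and let $0<\vartheta\le1/(2\ell)$. Define $(\Delta e)_i=e_i-(1-\vartheta)e_{i+1}$, with $e$ zero beyond the last index. Then
$$c\tau^\gamma\vartheta^2I\preceq\Delta^*\mathbf W\Delta\preceq CI. \tag{4.1}$$

**Proof.** See Appendix.

The next lemma deals with methods that leave the span of their products. It is a variant of the random rotation reductions for matrix-vector algorithms, see [16].

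**Lemma 4.** Let $P_1,\dots,P_Q$ and $A\succ0$ be $M_0\times M_0$ matrices, and let $\bar u\in\mathbb C^{M_0}$. Let $S_0\subset\dots\subset S_Q$ be subspaces with $P_i(S_{i-1}+\mathbb C\bar u)\subset S_i$. Let $U$ be a Haar unitary on $\mathbb C^{M_0}\otimes\mathbb C^d$, let $e\in\mathbb C^d$ be a unit vector, and put $\tilde u=U(\bar u\otimes e)$.

Suppose that in round $i$ a randomized method chooses at most $p$ pairs $(v,t)$, with $t\in\{0,1\}$, and then receives the vectors $U(P_i\otimes I)U^*(v-t\tilde u)$. If $d\ge d_0(M_0,Q,p)$, then with probability at least $0.9$ its output satisfies

$$|U^*(\hat u-\tilde u)|_{A\otimes I}\ge\tfrac12\min_{u\in S_Q}|u-\bar u|_A.$$

**Proof.** See Appendix.

**Theorem 2.** There is $c_0=c_0(\delta)>0$ with the following property. If $s^2\tau^{2-\gamma}\le c_0\kappa$ and $K\ge1$, there is a dimension $M$ such that every matrix-free method using $K$ sets has

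$$\Pr\Big(|\hat u-\bar u|_A\ge c\,e^{-CK/\Lambda}|\bar u|_A\Big)\ge\frac34 \tag{4.2}$$

on some problem of that dimension satisfying Assumptions 1–3. In this problem $g$ is a nonzero element of the span of the basis, and $A_k$ is a function of a finite Markov chain. The statement remains true if each product is replaced by a fixed number $p$ of simultaneous products, with $M$ also depending on $p$.

**Proof.** See Appendix.

Suppose $g$ lies in the span of the basis and the parameters are in the range of Theorem 2. The two theorems show that a small relative error $\varepsilon$ costs $\Lambda\ln(1/\varepsilon)$ sets in the worst case, up to a factor polynomial in $\ln\kappa$ and $\ln\ln(1/\varepsilon)$.

## 5. Implementation considerations

### 5.1 Complexity

The method stores $J+O(1)=O(\ln^2\kappa)$ vectors. It spends $O(sMN+M\ln^2\kappa)$ operations on a set. It needs the values $\delta,\kappa,\tau,K$. The constants and the powers of logarithms have not been optimized.

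### 5.2 Occasional bad sets

Random sets usually satisfy (3.1) only with high probability. Suppose that the event $E_k$ on which it fails has $\Pr(E_k)\le\varepsilon<\delta$ and $\mathbf E(A_k1_{E_k})\preceq\varepsilon A$.

Enlarge $E_k$ by an independent event of probability $\varepsilon/\delta$. On the enlarged event, replace $(A_k,b_k)$ by its conditional mean given that event. The replacement matrix lies between $A/(1+\delta)$ and $(1+\delta)A$. The new sequence therefore satisfies Assumptions 1–3, with no larger $\xi$. Hence Theorem 1 holds for the original sequence, with the failure probability increased by at most $2K\varepsilon/\delta$.

### 5.3 How long to hold a set

Measure time in products, and let the source mix in time $T=s\tau$. By (1.1), the time per digit is $\sqrt\kappa\,(T/s)^{(\arcsin\delta)/\pi}$, up to logarithms. The second factor is the worst-case price of replacing the sample set faster than the source mixes. It disappears if a set can be held for a whole mixing time.

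## 6. Conclusions

For sample sets that approximate the covariance within a fixed factor $1\pm\delta$, the mixing time enters the optimal rate of matrix-free least squares with the exponent $(\arcsin\delta)/\pi$. This holds whenever $s^2\tau^{2-\gamma}\le c_0\kappa$. The upper and lower bounds differ by logarithmic factors. The lower bound concerns worst-case bases in high dimension, and does not apply to methods that inspect individual samples or exploit a special basis.

## Appendix

**Proof of Lemma 1.**

*Step 1: the polynomial is a resolvent.* On $[0,4]$ we have
$$0\le1-T_{s+1}(1-x/2)\le\min\{2,(s+1)^2x/2\}.$$
Put $Y=(s+1)^2\nu/2=8/h$. The Taylor coefficients of $T_{s+1}$ at $1$ are nonnegative, and the linear and quadratic terms give $T_{s+1}(1+\nu/2)-1\ge Y+Y^2/8$. Therefore
$$0\le(x+\nu)R(x)\le\frac{2+Y}{Y+Y^2/8}\,x\le hx.$$
Now $1/q(x)-\nu=x-(x+\nu)R/(1+R)$ and $B_j\preceq3I$. So the matrix $\tilde B_j=q(B_j)^{-1}-\nu I$ lies between $(1-h)B_j$ and $B_j$. With $\delta_1=\delta+h$, this gives
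$$(1-\delta_1)B\preceq\tilde B_j\preceq(1+\delta_1)B. \tag{A.1}$$

Number the steps from $0$, and put $d_j=p_j-x_j$. In terms of generating functions, the algorithm reads
$$\nu d_j=\tilde B_jx_j-r,\qquad\sum_jx_jz^j=-H(z)\sum_jd_jz^j, \tag{A.2}$$
where
$$H(z)=\frac1{1-z}\sum_i\frac{\pi_i}{1-\beta_iz}.$$
The output is linear in $r$.

*Step 2: the filter.* Let $F(x)=\sum_iw_i/(x+t_i)$. Then
$$H(z)=\frac{F(1-z+1/\tau)}{(1-z)F(1+1/\tau)}.$$
For $|z|\le1$, the number $x=1-z+1/\tau$ has $\operatorname{Re}x\ge1/\tau$ and $|x|\le3$. We compare $F(x)$ with
$$x^{\tilde\gamma-1}=\frac{\sin\pi\tilde\gamma}\pi\int_0^\infty\frac{t^{\tilde\gamma-1}\,dt}{x+t}.$$
For $t_{i-1}<t\le t_i$ we have $t_i-t\le h|x+t_i|$, so
$$\Big|\frac1{x+t}-\frac1{x+t_i}\Big|\le\frac{\sqrt2\,h}{|x|+t}.$$
The range $t>t_J$ contributes at most $t_J^{\tilde\gamma-1}\le h\le3h|x|^{\tilde\gamma-1}$. Thus $|F(x)/x^{\tilde\gamma-1}-1|\le5h$. Since $\arcsin(5h)\le5\pi h/2$, the choice of $\tilde\gamma$ gives, for $|z|\le1$ and $z\ne1$,
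$$|\arg H(z)|\le\pi-\arcsin\delta_2,\qquad|H(z)|\ge\frac{c\,(|1-z|+1/\tau)^{\tilde\gamma-1}}{|1-z|}. \tag{A.3}$$

*Step 3: the closed loop.* Put
$$y_j=B^{1/2}x_j,\qquad f=B^{-1/2}r,\qquad e_j=(B^{-1/2}\tilde B_jB^{-1/2}-I)y_j.$$
By (A.1), $|e_j|\le\delta_1|y_j|$. Solving (A.2) gives
$$\sum_jy_jz^j=\Theta(z)\sum_j(f-e_j)z^j,\qquad\Theta=HB(\nu I+HB)^{-1}. \tag{A.4}$$

On an eigenvector of $B$ with eigenvalue $\lambda\ge\sigma$, the matrix $\Theta$ acts as $1/(1+\zeta)$, where $\zeta=\nu/(\lambda H)$. By (A.3), $|1+\zeta|\ge\delta_2\max\{1,|\zeta|\}$. Hence $\Theta$ is analytic on the closed unit disc, and $\|\Theta\|\le1/\delta_2$ there.

For $|1-z|\le1/\tau$, (A.3) also gives
$$\frac{|\zeta|}{|1-z|}\le Ch^{-1}\tau^{1+\tilde\gamma-\gamma}\le\frac{C\tau}h.$$
Here we used $\tilde\gamma-\gamma\le Ch$ and $\tau\le\kappa$. On the whole disc, therefore,
$$\Big\|\frac{I-\Theta(z)}{1-z}\Big\|\le C\min\Big\{\frac1{|1-z|},\frac\tau h\Big\}.$$
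Let $D_j$ be the Taylor coefficients of $(I-\Theta)/(1-z)$. They are Hermitian, and Parseval's identity gives $\sum_jD_j^2\preceq(C\tau/h)I$. We may thus choose $n_0\le C\tau/h^3$ so that
$$\frac1{n_0}\sum_jD_j^2\preceq\varepsilon^2I,\qquad\varepsilon=h/4. \tag{A.5}$$

*Step 4: mean and fluctuation.* In this step a bar denotes the mean over $0\le j<n_0$, and $\|\cdot\|$ the root mean square over that range. Put
$$u=f-\bar e,\qquad\omega=\|e-\bar e\|,\qquad S=(|u|^2+\omega^2/\delta_2^2)^{1/2}.$$
Summing the coefficients in (A.4) gives $\bar y=n_0^{-1}\sum_j(I-D_{n_0-1-j})(f-e_j)$. By (A.5) and the Cauchy–Schwarz inequality,
$$|\bar y-u|\le\varepsilon(|u|^2+\omega^2)^{1/2}\le\varepsilon S. \tag{A.6}$$
Also $y_j=u-D_ju-(\Theta*(e-\bar e))_j$, where $*$ is convolution with the Taylor coefficients. By causality and Parseval's identity,
$$\|y-\bar y\|\le\|y-u\|\le\varepsilon S+\omega/\delta_2.$$
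Since $\|y\|^2=|\bar y|^2+\|y-\bar y\|^2$, these two estimates give $\|y\|\le(1+2\varepsilon)S$.

Now $\delta_1(1+2\varepsilon)\le\delta_2-h/2$, so
$$|\bar e|^2+\omega^2=\|e\|^2\le\delta_1^2\|y\|^2\le(1-h/2)(\delta_2^2|u|^2+\omega^2).$$
It follows that $|f-u|\le\delta_2|u|$ and $\omega^2\le2|u|^2/h$. Completing the square in the first inequality gives
$$|(1-\delta_2^2)u-f|\le\delta_2|f|.$$
In particular $(1-\delta_2^2)|u|\le2|f|$. The second inequality and (A.6) give $|\bar y-u|\le\sqrt h\,|u|$. Therefore
$$|(1-\delta_2^2)\bar y-f|\le(\delta_2+2\sqrt h)|f|\le\tfrac{1+\delta}2|f|,$$
which is (3.2). ∎

**Proof of Lemma 2.**

Let $x_i$ be the iterates of PROX, and put $e_i=B^{1/2}(x_i-\bar x)$ and $\tilde Z_i=B^{1/2}Z_iB^{1/2}$. The residual at step $i$ is $B(x_i-\bar x)+z_i$, where
$$z_i=(A_k-A)(x_i-\bar u)+(A_k\bar u-b_k).$$
Conditionally on $x_i$ and $Z_i$, the vector $z_i$ has mean zero, and
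$$\mathbf E|z_i|^2_{B^{-1}}\le\mathbf E|z_i|_{A^{-1}}^2\le4|e_i|^2+4\Gamma^2+2\xi^2.$$
The recursion is
$$e_{i+1}=(I-\eta_1\tilde Z_i)e_i-\eta_1\tilde Z_iB^{-1/2}z_i.$$
By Lemma 1, $\|\tilde Z_i\|\le2$ and $\|I-\eta_1\tilde Z_i\|\le1-32\eta_1^2$. Since $Z_i$ is independent of $e_i$,
$$|\mathbf Ee_{i+1}|\le(1-32\eta_1^2)|\mathbf Ee_i|,$$
$$\mathbf E|e_{i+1}|^2\le(1-16\eta_1^2)\mathbf E|e_i|^2+16\eta_1^2(\Gamma^2+\xi^2).$$
Finally, $\sigma(y-\bar x)=A(\bar x-\bar u)$ and $1/\kappa\le\sigma\le1$, so $|e_0|^2\le2\kappa^2\Gamma^2$. After $C\ln\kappa$ steps we obtain (3.3), because $A\preceq B$. ∎

**Proof of Theorem 1.**

There are at most $K$ blocks, at deterministic positions and separated by pauses. Apply Assumption 3 to one pause at a time. This shows that their joint law is within $K\cdot K^{-2}$ of the product law in total variation. We may therefore assume that the blocks are independent, at a cost of $1/K$ in probability.

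In this proof, norms, inner products and gradients refer to $(u,v)=\operatorname{Re}u^*A^{-1}v$, unless a subscript is shown. Define
$$f(y)=\tfrac\sigma2(y-\bar u)^*B^{-1}(y-\bar u).$$
Its gradient is $\nabla=\sigma AB^{-1}(y-\bar u)=A(\bar x-\bar u)$, so $|\nabla|=\Gamma$. The eigenvalues of $\sigma AB^{-1}$ lie in $[\mu,\sigma]$. Thus $f$ is $\mu$-strongly convex and $\sigma$-smooth. By Lemma 2 and (3.1), conditionally on the earlier outer steps,
$$|\mathbf EG-\nabla|\le\chi\Gamma,\qquad\mathbf E|G|^2\le48(\Gamma^2+\xi^2),\qquad\chi=\frac1{8\sqrt\kappa}. \tag{A.7}$$

Let $\Phi=f(u)+\frac\mu2|v-\bar u|^2$ and $z=(1-a)v+ay-\bar u$. A superscript $+$ denotes the value after one step. We have
$$f(u^+)\le f(y)-\eta(\nabla,G)+\tfrac{\sigma\eta^2}2|G|^2,$$
$$\tfrac\mu2|v^+-\bar u|^2\le(1-a)\tfrac\mu2|v-\bar u|^2+\tfrac{a\mu}2|y-\bar u|^2-a(G,z)+\tfrac{\sigma\eta^2}2|G|^2.$$
Since $az=a(y-\bar u)+(1-a)(y-u)$, strong convexity gives
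$$-a(\nabla,z)\le(1-a)f(u)-f(y)-\tfrac{a\mu}2|y-\bar u|^2.$$
Adding these inequalities and using (A.7),
$$\mathbf E\Phi^+\le(1-a)\Phi-\eta(\tfrac34-\chi)\Gamma^2+\tfrac\eta4\xi^2+a\chi\Gamma|z|.$$
The vector $z$ is a convex combination of $u-\bar u$ and $v-\bar u$, so $|z|^2\le2\Phi/\mu$. Hence
$$a\chi\Gamma|z|\le\tfrac a2\Phi+\tfrac a\mu\chi^2\Gamma^2\le\tfrac a2\Phi+\tfrac\eta8\Gamma^2.$$
We arrive at
$$\mathbf E\Phi^+\le(1-\tfrac a2)\Phi-\tfrac\eta2\Gamma^2+\tfrac\eta4\xi^2. \tag{A.8}$$

One outer step lets at most $C\tau\mathcal L$ sets pass, and $1/a=200\sqrt2\,\Lambda/\tau$. The hypothesis on $K$ therefore gives
$$n\ge\frac1a,\qquad n\ge\frac{cK}{\tau\mathcal L}. \tag{A.9}$$
Put $\mathcal E=e^{-an/2}\Phi_0/\eta+n\xi^2$. Iterating and summing (A.8) gives
$$\mathbf E\Phi_t\le\eta\mathcal E\quad(t\ge n),\qquad\sum_{t=n}^{2n-1}\mathbf E\Gamma_t^2\le2\mathcal E.$$

The updates satisfy $u^++v^+=u+v-(\eta+a/\mu)G$. The sum of the $G^t$ thus telescopes, and
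$$\mathbf E\Big|\sum_{t=n}^{2n-1}G^t\Big|^2\le C\frac{\mu^2}{a^2}\cdot\frac{\eta\mathcal E}\mu\le C\mathcal E.$$
The vectors $G^t-A(x^t-\bar u)$ are martingale differences with second moments at most $\mathbf E|G^t|^2$. By (A.7), their sum over $n\le t<2n$ also has second moment at most $C\mathcal E$. Subtracting the two sums gives
$$\mathbf E|\hat u-\bar u|_A^2\le C\mathcal E/n^2.$$
Finally, $\Phi_0\le\kappa|\bar u|_A^2$ and $\kappa/(\eta n^2)\le\kappa a^2/\eta\le1$. Therefore
$$\mathbf E|\hat u-\bar u|_A^2\le C\big(e^{-an/2}|\bar u|_A^2+\xi^2/n\big).$$
Now (A.9) and Markov's inequality give (3.4). ∎

**Proof of Lemma 3.**

Let $\psi(z)=s(1-(1-1/\ell)z)$, which has positive real part on the closed unit disc. For $|\omega|\le\pi$, put $t(\omega)=|\psi(e^{i\omega})|$. Then
$$\max\{1/\tau,\ s|\omega|/\pi\}\le t\le1/\tau+s|\omega|. \tag{A.10}$$
For a finitely supported sequence $x$ and a weight $v$, write $\|x\|_v^2=\frac1{2\pi}\int v|\hat x|^2d\omega$, where $\hat x=\sum x_je^{ij\omega}$. Let $(\cdot,\cdot)_v$ be the corresponding inner product. With $\varepsilon_0\in(0,1]$ to be chosen, set
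$$v_1=\varepsilon_0t^{-\gamma},\qquad v_2=\varepsilon_0t^{-\gamma^2},\qquad v=v_1+v_2,\qquad w=1+v.$$
Let $W$ be the matrix of $\|x\|_w^2$ on $\{0,\dots,\ell-1\}$. Then $W\preceq3\tau^\gamma I$.

If $x$ has at most $s$ nonzero entries, then $|\hat x|^2\le s|x|^2$. Splitting the integral at $|\omega|=1/s$ gives
$$\|x\|^2_{t^{-\alpha}}\le\frac C{1-\alpha}|x|^2,\qquad0\le\alpha<1. \tag{A.11}$$

*The cut.* Write $x=x_-+x_0+x_+$ for the parts before, in and after window $j$. Define
$$Q_j(x)=\|x_-\|_w^2+|x_0|^2+\|x_+\|_w^2.$$
Let $\theta=\pi\gamma/2=\arcsin\delta$. The function $k=\varepsilon_0\cos\theta\,\psi^{-\gamma}$ is analytic on the closed disc, so $\int k\,\hat x_+\overline{\hat x_-}\,d\omega=0$. Since $|\arg k|\le\theta$, we have $|v_1-k|\le\delta v_1$. Consequently
$$2|(x_-,x_+)_{v_1}|\le\delta(\|x_-\|_{v_1}^2+\|x_+\|_{v_1}^2).$$
The same argument applies to $v_2$, with the smaller constant $\delta'=\sin(\pi\gamma^2/2)$.

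The spare weight $v_3=(\delta-\delta')v_2$ pays for the window:
$$2|(x_0,x_\pm)_v|\le\|x_\pm\|^2_{v_3}+\|x_0\|^2_{v^2/v_3}.$$
Here $v^2/v_3\le C\varepsilon_0(t^{-(2\gamma-\gamma^2)}+t^{-\gamma^2})$, and $2\gamma-\gamma^2<1$. We apply (A.11) to this weight and to $v$, and add the estimates:
$$\big|\|x\|_w^2-Q_j(x)\big|\le\delta(\|x_-\|_v^2+\|x_+\|_v^2)+C\varepsilon_0|x_0|^2.$$
The constant $C$ here does not depend on $\varepsilon_0$. For small $\varepsilon_0=\varepsilon_0(\delta)$, the right side is at most $\delta Q_j(x)$. Taking $W_j$ to be the matrix of $(1-\delta^2)Q_j$ proves properties 1 and 2.

*The upper bound in (4.1).* Put $\varrho=1-\vartheta$, and call the index set of one copy of $W$ a *cell*. For a cell $I$, the sequence $1_I\Delta e$ differs from $\Delta(1_Ie)$, computed on $\mathbb Z$, in at most two entries. These are bounded by the first entry of $e$ in $I$ and the first entry after $I$. They are controlled by (A.11).

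Also $|1-\varrho e^{i\omega}|\le\min\{2,Ct\}$ by (A.10), so $w\,|1-\varrho e^{i\omega}|^2\le C$. Hence $\|\Delta(1_Ie)\|_w\le C|1_Ie|$. Summing the squares over the cells proves the upper bound.

*The lower bound in (4.1).* Let $x=\Delta e$. Let $D_m$ be the largest modulus of a sum of $x$ over a subinterval of the $m$-th cell $I_m$. By the Cauchy–Schwarz inequality and (A.10),
$$D_m^2\le C\|1_{I_m}x\|_w^2\int_{-\pi}^\pi\min\{\ell,|\omega|^{-1}\}^2(1/\tau+s|\omega|)^\gamma d\omega\le C\ell\tau^{-\gamma}\|1_{I_m}x\|_w^2.$$
We have $e_i=\sum_{j\ge i}\varrho^{j-i}x_j$. For $i\in I_n$, summation by parts in each cell gives
$$|e_i|\le D_n+\sum_{m>n}\varrho^{(m-n-1)\ell}D_m.$$
Since $1-\varrho^\ell\ge\vartheta\ell/2$, Young's convolution inequality yields
$$|e|^2\le C\ell(\vartheta\ell)^{-2}\sum_mD_m^2\le C\vartheta^{-2}\tau^{-\gamma}x^*\mathbf Wx.$$
This proves property 3. ∎

**Proof of Lemma 4.**

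Fix the random bits of the method. We maintain a subspace $V\subset\mathbb C^d$, initially zero. We reveal $V$ and the restriction of $U$ to
$$\mathcal K=\mathbb C^{M_0}\otimes V+S\otimes e,$$
where $S=S_{i-1}$ at the start of round $i$.

Take the queries $v$ of a round one at a time. If $v\notin U\mathcal K$, reveal the preimage $x$ under $U$ of its component orthogonal to $U\mathcal K$. Regard $x$ as an $M_0\times d$ matrix, add its rows to $V$, and reveal $U$ on the new $\mathcal K$. When all queries of the round lie in $U\mathcal K$, replace $S$ by $S_i$ and reveal $U$ on $\mathcal K$ again. By the hypothesis on the $S_i$, the revealed data now determine the answers. Treat the output as one more query, so that $\hat u\in U\mathcal K$ at the end.

Every revealed vector is the image or preimage of a vector determined by earlier data. Conditionally on these data, $U$ therefore remains Haar distributed from $\mathcal K^\perp$ to $(U\mathcal K)^\perp$. In particular, each $x$ has the direction of a standard Gaussian vector in $\mathcal K^\perp$.

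Let $e'$ be the projection of $e$ on $V^\perp$. Then
$$\mathcal K^\perp=(S^\perp\otimes e')\oplus\big(\mathbb C^{M_0}\otimes(V+\mathbb Ce)^\perp\big).$$
The Gaussian vector has the form $y\otimes e'/|e'|+X$. Here $y$ is standard Gaussian in $S^\perp$, and $X$ is an $M_0\times(d-\dim V-1)$ Gaussian matrix. Adding its rows to $V$ decreases $|e'|^2$ by at most $|y|^2/\sigma_{\min}(X)^2$, where $\sigma_{\min}$ is the least singular value.

There are at most $Qp+1$ such steps, and $\dim V\le M_0(Qp+1)$. The total decrease thus tends to zero in probability as $d\to\infty$, uniformly over methods. For large $d$, the final $e'$ has $|e'|\ge1/2$ with probability at least $0.9$.

The map $I\otimes(e'/|e'|)^*$ is a contraction from the $A\otimes I$ norm to the $A$ norm. It sends $\mathcal K$ into $S_Q$, and it sends $\bar u\otimes e$ to $|e'|\bar u$. The conclusion follows. ∎

**Proof of Theorem 2.**

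*The matrices.* Put $\vartheta=C_1\kappa^{-1/2}\tau^{-\gamma/2}=C_1/(s\Lambda)$ and $c_0=1/(4C_1^2)$, so that $\vartheta\ell\le1/2$. Let $\varrho=1-\vartheta$ and $m=\lceil1/\vartheta\rceil$. Use the coordinates $0,\dots,M_0-1$, where $M_0$ is a multiple of $2\ell$ larger than $m+(K+1)(s+2\ell)$. Set
$$A=\Delta^*\mathbf W\Delta/C_2,$$
where $C_2$ is the upper constant in (4.1). For $C_1=C_1(\delta)$ large enough, $\kappa^{-1}I\preceq A\preceq I$.

For a state $j\in\mathbb Z/2\tau\mathbb Z$, call a window *active* if its first index is congruent to $sj$ modulo $2\ell$. Every second cell then contains an active window. Let $\mathbf W_j$ act as $W_{j\bmod\tau}$ on those cells, and as $2W-W_{j\bmod\tau}$ on the others. Then $(1-\delta)\mathbf W\preceq\mathbf W_j\preceq(1+\delta)\mathbf W$, and $\mathbf W_j+\mathbf W_{j+\tau}=2\mathbf W$.

Let $j_k$ be the stationary Markov chain that is redrawn uniformly with probability $1/\tau$ and otherwise increases by one. Define
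$$A_k=\Delta^*\mathbf W_{j_k}\Delta/C_2,\qquad\bar u_i=\max\{1-i/m,0\},\qquad b_k=A_k\bar u.$$
The state is uniformly distributed, so $\mathbf EA_k=A$. The probability of no redraw in $t$ steps is $(1-1/\tau)^t$. Thus Assumptions 1–3 hold.

*The spread of information.* Let $F_n$ be the span of the first $n$ coordinate vectors, and put $E_n=\Delta^*F_n\subset F_{n+1}$. The matrix $\Delta$ preserves each $F_n$.

Suppose that $n\ge m$ is the first index of a window that is active at time $k$. By property 2 of Lemma 3, $\mathbf W_{j_k}$ preserves $F_{n+i}$ for $0\le i\le s$. Hence
$$A_k(E_{n+i-1}+\mathbb C\bar u)\subset E_{n+i},\qquad1\le i\le s. \tag{A.12}$$

Let $N_1$ be the least such $n$ at time $1$. Let $N_{k+1}$ be the least such $n$ at time $k+1$ with $n\ge N_k+s$. Without a redraw, $N_{k+1}=N_k+s$, and a redraw adds at most $2\ell$. With probability at least $0.9$ there are at most $10K/\tau$ redraws. In that case
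$$n_*:=N_K+s\le m+2\ell+21sK. \tag{A.13}$$

*The remaining error.* The functional $e\mapsto\sum_i\varrho^{-i}e_i$ vanishes on $E_{n_*}$ and is at least $m/2$ at $\bar u$. Its norm on $F_{n_*+1}$ is at most $\varrho^{-n_*}\vartheta^{-1/2}$. Every $u\in E_{n_*}$ therefore satisfies $|u-\bar u|^2\ge\varrho^{2n_*}m/4$.

On the other hand, $|\Delta\bar u|^2\le4\vartheta^2m$, so $|\bar u|_A^2\le C\tau^\gamma\vartheta^2m$. Combining these estimates with (4.1), (A.13) and $\varrho\ge e^{-2\vartheta}$ gives
$$\min_{u\in E_{n_*}}|u-\bar u|_A\ge c\varrho^{n_*}|\bar u|_A\ge c\,e^{-CK/\Lambda}|\bar u|_A.$$

*Arbitrary methods.* Condition on the path of the chain. By (A.12), Lemma 4 applies with $Q=sK$ rounds and the subspaces $E_{N_k+i}$, $1\le i\le s$, preceded by $S_0=E_{N_1}$. The matrices $U(A_k\otimes I)U^*$, of dimension $M=M_0d$, still satisfy Assumptions 1–3, with target $U(\bar u\otimes e)$. The error bound in (4.2) holds with probability at least $0.8$ over $U$, the chain and the method. It therefore holds with at least this probability for some fixed $U$.

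*Realization by samples.* Take $\rho=1$ on $[0,1]$, and divide the interval into $2\tau$ groups of $M$ equal subintervals. The matrix belonging to state $j$ is an average of $M$ positive semidefinite matrices of rank one. Choose the $\phi_i$ constant on each subinterval, so that the matrices $(\phi_i^*\phi_l)_{i,l}$ on group $j$ are these $M$ terms. The $\phi_i$ are linearly independent because their covariance matrix is positive definite.

Let sample set $k$ contain one uniform point from each subinterval of group $j_k$, in random order. Let $g$ be the function whose coefficient vector is the target. Every sample then has density $\rho$, and the sets produce exactly the required $A_k$ and $b_k$. ∎
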